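# The optimal geometry with subspace structure preservation for SPD matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the affine-invariant geometries of $n\times n$ SPD matrices that preserve subspace structures, and we find the one closest to the Riemannian geometry. Its distortion is an explicit constant $\kappa_n\sim\sqrt{\tfrac12\log n}$, compared with $\sqrt n$ for the Thompson metric, and its interpolations neither swell nor shrink. No structure-preserving metric, invariant or not, has smaller distortion. A metric designed only for tridiagonal, Toeplitz or Hankel matrices can asymptotically gain at most half a percent. Finally, for $n\ge3$, no affine-invariant geodesic metric has barycentres that preserve all subspace structures.

## 1. Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, $n\ge2$, and let $\mathbb S^n_{++}$ be the cone of symmetric positive definite (SPD) matrices. Data in this cone are commonly compared by the affine-invariant Riemannian distance
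$$d_R(X,Y)=|z(X,Y)|,\qquad z(X,Y)=(\log\lambda_1,\dots,\log\lambda_n).$$
Here $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $YX^{-1}$ and $|\cdot|$ is the Euclidean norm. The data often lie in a linear subspace, such as the banded, Toeplitz or Hankel matrices, and the Riemannian geodesic $X\#_tY$ generally leaves that subspace.

Mostajeran et al. (2024a,b) address this with the Thompson metric and a geodesic $X*_tY$ of Nussbaum (1994), which stays in the span of $X$ and $Y$. This has a cost. The Thompson metric matches $d_R$ only up to a factor $\sqrt n$. Moreover, Mostajeran et al. (2024b) show that the Thompson midpoint has a shrunken determinant and can be far from the Riemannian midpoint in high dimensions. It is natural to ask how much of this cost is forced by structure preservation itself.

We answer this question. Section 2 introduces an affine-invariant metric $d_\star$ satisfying
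$$d_R\le d_\star\le\kappa_n d_R,\qquad \kappa_n\le\sqrt{1+\tfrac12\log(n-1)}.$$
For example, $\kappa_3=2/\sqrt3$, and $\kappa_n<3$ for all $n\le10^6$. Section 3 classifies the affine-invariant metrics that preserve subspace structures (Theorem 3). It shows that $d_\star$ is one of them and interpolates determinants geometrically (Theorem 4), and that $\kappa_n$ is optimal in every dimension (Theorem 6). Section 4 proves that banded, Toeplitz and Hankel matrices each already force a distortion of $0.995\,\kappa_n$ for large $n$ (Theorem 7). Section 5 shows that structure preservation cannot be extended from geodesics to barycentres (Theorem 10).

Other approaches treat one structure at a time. Bini et al. (2014) minimize the Riemannian least-squares cost within the structure, and Koufany (2026) constructs sparsity-preserving means on the Vinberg cone. Our results also estimate the Fisher–Rao distance of every centred Gaussian model with a linear covariance or precision structure to within the factor $\kappa_n$. Nielsen (2024) bounds such distances below by an ambient distance and above by the energy of a straight segment, but those two bounds have unbounded ratio. The best uniform factor previously known to us is the $\sqrt n$ supplied by Thompson geodesics. In a related direction, Nesterov and Nemirovski (2008) show that central paths of $\nu$-self-concordant barriers on bounded sets are shortest up to a factor of order $\nu^{1/4}$ and logarithmic terms.

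## 2. Affine-invariant metrics

All metrics are assumed to induce the usual topology. A metric is *affine-invariant* if every congruence $X\mapsto AXA^T$, $A\in\mathrm{GL}(n,\mathbb R)$, is an isometry. A *geodesic path* is a map $\gamma$ on $[0,1]$ with $d(\gamma(s),\gamma(t))=|t-s|\,d(\gamma(0),\gamma(1))$. A metric is *geodesic* if such paths join all pairs of points. The *distortion* of $d$ is $\sup(d/d_R)/\inf(d/d_R)$.

For $u\in\mathbb R^n$, write $e^u=\operatorname{diag}(e^{u_i})$, and call $u$ *ordered* if $u_1\ge\dots\ge u_n$. Every pair $(X,Y)$ is congruent to $(I,e^{z(X,Y)})$. Write $u\prec v$ if $u$ is a convex combination of permutations of $v$. The classical inequality for singular values of a product (Bhatia, 1997, Ch. III) gives
$$z(X,Y)\prec z(X,Z)+z(Z,Y).\tag{1}$$
Hence every permutation-invariant norm $\Phi$ on $\mathbb R^n$ defines a metric
$$d_\Phi(X,Y)=\Phi(z(X,Y)).$$
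It is affine-invariant and inversion-invariant, and $X\#_tY$ is one of its geodesic paths (cf. Bhatia, 2003). The converse is an instance of the theory of homogeneous length spaces (Berestovskii, 1988). We include a direct proof.

**Proposition 1.** *Every affine-invariant geodesic metric $d$ on $\mathbb S^n_{++}$ equals $d_\Phi$ for a permutation-invariant norm $\Phi$.*

**Proof.** Put $\Phi(u)=d(I,e^u)$. This function is continuous, even, permutation-invariant, subadditive and positive away from $0$, and $d(X,Y)=\Phi(z(X,Y))$. It remains to prove homogeneity.

Fix an ordered $z$ and $t\in[0,1]$. Cut a geodesic from $I$ to $e^z$ into $N$ equal pieces at points $X_j$, and set $u_j=z(X_{j-1},X_j)$. Then $\Phi(u_j)=\Phi(z)/N$, so $\max_j|u_j|\to0$ as $N\to\infty$. Let $A_j\subset\mathbb R^{n+1}$ consist of $0$ and the points $(\pi u_j,\Phi(u_j))$, with $\pi$ a permutation. By (1),
$$(tz,t\Phi(z))\in\sum_j\operatorname{conv}A_j.$$
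By the Shapley–Folkman lemma, this point is such a sum with all but at most $n+1$ summands in the sets $A_j$ themselves. Its distance from $\sum_jA_j$ therefore tends to zero. Every $(y,s)\in\sum_jA_j$ satisfies $\Phi(y)\le s$, so $\Phi(tz)\le t\Phi(z)$. The same inequality for $1-t$, together with subadditivity, forces equality. ∎

Let $\mathbf 1=(1,\dots,1)$, and let $u^0$ be the orthogonal projection of $u$ onto $\mathbf 1^\perp$. Let $\omega_k$ have its first $k$ entries equal to $1$ and the others $0$. Define
$$\sigma_k=|\omega_k^0|=\sqrt{\frac{k(n-k)}n},\qquad c_i=\sigma_i-\sigma_{i-1},\qquad \kappa_n=|c|,$$
for $0\le k\le n$ and $1\le i\le n$. The vector $c$ is strictly decreasing, and $c_{n+1-i}=-c_i$. For ordered $z$,
$$\max_\pi\langle\pi c,z\rangle=\langle c,z\rangle=\sum_{k<n}\sigma_k(z_k-z_{k+1}).\tag{2}$$
The left side defines a permutation-invariant seminorm with kernel $\mathbb R\mathbf 1$. Thus
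$$h(X,Y)=\langle c,z(X,Y)\rangle$$
is a metric on the rays of the cone. It is a polyhedral Finsler metric of the kind studied by Kapovich and Leeb (2018). We set
$$d_\star(X,Y)=\Big(\tfrac1n\log^2\det(YX^{-1})+h(X,Y)^2\Big)^{1/2}.\tag{3}$$
This is $d_{\Phi_\star}$ for a permutation-invariant norm $\Phi_\star$. By (2), $\Phi_\star(u)=|u|$ whenever $u$ has at most two distinct entries. The next estimate is a version of the familiar comparison between $\ell_2$ and the Lorentz norm $\ell_{2,1}$.

**Proposition 2.** *We have $d_R\le d_\star\le\kappa_nd_R$, and*
$$\tfrac12\log(n/2)-1\le\kappa_n^2\le1+\tfrac12\log(n-1).$$

**Proof.** For ordered $z$ we have $z^0=\sum_k(z_k-z_{k+1})\omega_k^0$. Hence $|z^0|\le\langle c,z\rangle\le\kappa_n|z^0|$, which gives the first claim.

The concave function $\sigma(x)=\sqrt{x(n-x)/n}$ satisfies
$$\sigma'(x)^2=\frac1{4x}+\frac1{4(n-x)}-\frac1n.$$
For the upper bound, use $c_1^2=c_n^2=1-1/n$ and $c_i^2\le\int_{i-1}^i(\sigma')^2$ for $1<i<n$. For the lower bound, use $c_{n+1-i}^2=c_i^2\ge\sigma'(i)^2\ge\frac1{4i}-\frac1n$ for $i\le n/2$. ∎

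## 3. Geodesics

A *structure* is a linear subspace $V\subset\mathbb S^n$ for which $V_{++}=V\cap\mathbb S^n_{++}$ is nonempty. A metric *preserves* $V$ if any two points of $V_{++}$ are joined by a geodesic path in $V_{++}$. It is *structure-preserving* if it preserves every structure. Equivalently, each pair is joined by a geodesic path in its span.

We start from a property of straight segments. Let $P_s=(1-s)X+sY$. For $0\le s\le s'\le1$, the function
$$\lambda\mapsto\frac{1-s'+s'\lambda}{1-s+s\lambda}$$
is nondecreasing. All the eigenvalues therefore keep their order, and
$$z(X,P_{s'})=z(X,P_s)+z(P_s,P_{s'}).\tag{4}$$
In particular, $h$ is additive along the rays of every two-dimensional structure.

### 3.1 Subspace structure preservation

Mostajeran et al. (2024b) show that the Thompson and Riemannian midpoints agree exactly when $YX^{-1}$ has at most two distinct eigenvalues. Such pairs turn out to govern the whole problem.

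**Theorem 3.** *For an affine-invariant geodesic metric $d_\Phi$, the following are equivalent.*

*(a) The metric is structure-preserving.*

*(b) Every pair $X,Y$ has a metric midpoint in its span.*

*(c) Every extreme point of $K=\{u\text{ ordered}:\Phi(u)\le1\}$ has at most two distinct entries.*

*(d) Every ordered $z$ has a finite decomposition*
$$z=\sum_ru_r,\qquad u_r=\alpha_r\omega_{k_r}+\beta_r\mathbf 1,\qquad\Phi(z)=\sum_r\Phi(u_r),\tag{5}$$
*with $\alpha_r\ge0$, $\beta_r\in\mathbb R$ and $1\le k_r<n$.*

**Proof.** Clearly (a) implies (b).

Assume (b), and let $z\ne0$ be an extreme point of $K$, so that $\Phi(z)=1$. Let $aI+be^z=e^u$ be a midpoint of $I$ and $e^z$. Then $\Phi(2u)=\Phi(2z-2u)=1$. By convexity,
$$\Phi\big(z\pm\varepsilon(2u-z)\big)\le1\qquad(0\le\varepsilon\le1).$$
Both vectors are ordered for small $\varepsilon$, because $z_i=z_j$ implies $u_i=u_j$. Extremality gives $2u=z$. Each number $e^{z_i/2}$ thus solves $a+bx^2=x$, which proves (c).

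Assume (c). For $z\neq0$, write $z/\Phi(z)$ as a convex combination of extreme points of $K$. This gives a decomposition with $\sum_r\Phi(u_r)\le\Phi(z)$, and the triangle inequality gives equality. So (d) holds.

Assume (d), and take $X=I$, $Y=e^z$ with $z$ ordered. Let $\delta_k(s)$ be the difference between entries $k$ and $k+1$ of $z(I,P_s)$. By (4), it is continuous and nondecreasing from $0$ to $z_k-z_{k+1}$. Put $\theta_k(s)=\delta_k(s)/\delta_k(1)$, or $\theta_k(s)=s$ if $\delta_k(1)=0$, and define
$$y(s)=\sum_r\theta_{k_r}(s)\,u_r.$$
The consecutive differences of $y(s)$ are the $\delta_k(s)$, so $e^{y(s)}$ is a positive multiple of $P_s$. This curve joins $I$ to $e^z$. Since each $\theta_k$ is nondecreasing, its length is at most $\sum_r\Phi(u_r)=\Phi(z)$. Its constant-speed parametrization proves (a). ∎

The Thompson metric satisfies (c), since the vertices of $K$ are the ordered sign vectors. For $n\ge3$, no strictly convex norm does. The norm $\Phi_\star$ satisfies the conditions, as we now show directly.

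### 3.2 Determinants along geodesics

Suppose that $X$ and $Y$ are not proportional, and let $t\in[0,1]$. By (4), the left side of
$$\sum_ic_i\log(1-s+s\lambda_i)=t\sum_ic_i\log\lambda_i\tag{6}$$
is strictly increasing in $s$, so there is a unique solution $s\in[0,1]$. Define
$$X\star_tY=\left(\prod_i\frac{\lambda_i^t}{1-s+s\lambda_i}\right)^{1/n}\big((1-s)X+sY\big).\tag{7}$$
If $Y=\lambda X$, define $X\star_tY=\lambda^tX$.

**Theorem 4.** *The curve $X\star_tY$ is the unique $d_\star$-geodesic path from $X$ to $Y$ in their span. It satisfies*
$$\det(X\star_tY)=(\det X)^{1-t}(\det Y)^t.\tag{8}$$
*It commutes with congruences, and for $\mu,\nu>0$,*
$$X\star_tY=Y\star_{1-t}X,\qquad(\mu X)\star_t(\nu Y)=\mu^{1-t}\nu^t(X\star_tY).$$
*It equals $X\#_tY$ if $YX^{-1}$ has at most two distinct eigenvalues.*

**Proof.** Formula (7) gives (8). Equations (4) and (6) give
$$h(X\star_tY,X\star_{t'}Y)=|t-t'|\,h(X,Y).$$
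By (3), the curve is a geodesic path.

Conversely, let $Z$ be the point at time $t$ on a geodesic path in the span. The equality case of the triangle inequality in $\mathbb R^2$, applied to (3), shows that $Z$ has the determinant (8), that $h(X,Z)=t\,h(X,Y)$, and that $h(Z,Y)=(1-t)h(X,Y)$. By additivity of $h$, these two distances determine the ray of $Z$. The determinant then determines $Z$.

The symmetry, equivariance and homogeneity follow from this characterization. In the last case of the theorem, $X\#_tY$ lies in the span, so uniqueness applies. ∎

Thus the swelling of Euclidean interpolation and the shrinkage of Thompson interpolation are both absent. Unlike $*_t$, however, the coefficients in (7) depend on the whole generalized spectrum.

### 3.3 Distances between geodesic mid-points

For the spectrum $(e^r,1,\dots,1,e^{-r})$, Mostajeran et al. (2024b) find that the Thompson and Riemannian midpoints are $\sqrt{n-2}\,\log\cosh(r/2)$ apart. The ratio of this quantity to $d_R(X,Y)$ tends to $\sqrt{(n-2)/8}$ as $r\to\infty$. For $\star_t$, the dependence on dimension disappears. We also obtain a stability estimate analogous to that of Nussbaum and Walsh (2004) for $*_t$.

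**Proposition 5.** *For all $X,Y,X',Y'\in\mathbb S^n_{++}$ and $t\in[0,1]$,*
$$d_R(X\#_tY,X\star_tY)\le\max\{t,1-t\}\,d_R(X,Y),$$
$$d_\star(X\star_tY,X'\star_tY')\le3\,d_\star(X,X')+3\,d_\star(Y,Y').$$

**Proof.** Take $X=I$, $Y=e^z$ with $z$ ordered, and $X\star_tY=e^u$. By (4), both $u$ and $v=z-u$ are ordered, so $\langle u^0,v^0\rangle\ge0$ by Chebyshev's sum inequality. By (8), $u-tz=(1-t)u^0-tv^0$. Hence
$$|u-tz|^2\le\max\{t,1-t\}^2\big(|u^0|^2+|v^0|^2\big)\le\max\{t,1-t\}^2|z|^2.$$

For the second claim, symmetry and the triangle inequality reduce us to $Y'=Y$. The determinant term in (3) is controlled by (8), so it suffices to treat $h$. Let $\delta=h(X,X')$. Rescale $X'$ so that $c_iz_i(X,X')\ge0$ for all $i$. This is possible because both vectors are ordered.

Let $P=(1-s)X+sY$ lie on the ray of $X\star_tY$, and put $Q=(1-s)X'+sY$. For every $x\neq0$, the quotient $x^TQx/x^TPx$ lies between $1$ and $x^TX'x/x^TXx$. By the Courant–Fischer theorem, $z_i(P,Q)$ lies between $0$ and $z_i(X,X')$. Thus $h(P,Q)\le\delta$.

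The rays of $Q$ and $P'=X'\star_tY$ both lie between those of $X'$ and $Y$. Therefore
$$h(Q,P')=|h(Q,Y)-h(P',Y)|\le\delta+(1-t)\,|h(X,Y)-h(X',Y)|\le2\delta,$$
and $h(P,P')\le3\delta$. ∎

### 3.4 Optimality

For a structure $V$, let $d_V(X,Y)$ be the infimum of the Riemannian lengths of Lipschitz curves from $X$ to $Y$ in $V_{++}$. Up to a factor $\sqrt2$, this is the Fisher–Rao distance of the centred Gaussian model whose covariance, or precision, lies in $V$. Put
$$\Delta(V)=\sup_{X\ne Y\in V_{++}}\frac{d_V(X,Y)}{d_R(X,Y)}.$$
If $d$ is a geodesic metric on $V_{++}$ with $d\ge d_R$, then $d\ge d_V$. Consequently,
$$\text{every metric that preserves }V\text{ has distortion at least }\Delta(V).\tag{9}$$

**Theorem 6.** *For every $n\ge2$,*
$$\sup_{V\subset\mathbb S^n}\Delta(V)=\kappa_n.$$
*Hence $d_\star$ has the least distortion among all structure-preserving metrics, whether invariant or not. Moreover, every affine-invariant structure-preserving metric $d\ge d_R$ satisfies $d\ge d_\star$.*

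**Proof.** Proposition 2 and Theorem 4 give $d_V\le d_\star\le\kappa_nd_R$ on $V_{++}$.

For the reverse inequality, let $Y=e^{Rc}$ and $V=\operatorname{span}\{I,Y\}$, with $R\to\infty$. A curve from $I$ to $Y$ in the planar cone $V_{++}$ crosses, in order, the rays through
$$Q_k=I+e^{-Rc_k}Y,\qquad k=1,\dots,n.$$
The logarithm of the $i$th diagonal entry of $Q_k$ is $R(c_i-c_k)_++O(1)$. These vectors for $Q_{k+1}$ and $Q_k$ differ by $R(c_k-c_{k+1})\omega_k+O(1)$. Projecting onto $\mathbf 1^\perp$ shows that the two rays are at least $R(c_k-c_{k+1})\sigma_k-O(1)$ apart. Summing and using (2),
$$d_V(I,Y)\ge R\kappa_n^2-O(1),\qquad\text{whereas}\qquad d_R(I,Y)=R\kappa_n.$$
This proves the first claim, and (9) gives the second.

Finally, if $d_\Phi\ge d_R$ is structure-preserving, then (5) yields
$$\Phi(z)=\sum_r\Phi(u_r)\ge\sum_r|u_r|=\sum_r\Phi_\star(u_r)\ge\Phi_\star(z).\qquad∎$$

## 4. Banded, Toeplitz and Hankel matrices

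The structures used in Theorem 6 are planes, in which a curve has little freedom. The structures met in applications have dimension at least $n$, and one might expect them to contain much shorter curves. In the worst case they do not.

**Theorem 7.** *Let $V_n\subset\mathbb S^n$ be the space of Toeplitz matrices, the space of Hankel matrices, or the space of band matrices with half-bandwidth $k$, where $1\le k\le n^{o(1)}$. Then*
$$(\gamma-o(1))\,\kappa_n\le\Delta(V_n)\le\kappa_n,\qquad\gamma=\frac{2(\sqrt2-1)}{\sqrt{\log2}}>0.995.$$

By (9), the lower bound applies to any geodesic metric on $(V_n)_{++}$. It also bounds from below the Riemannian Lipschitz constant of every retraction of $\mathbb S^n_{++}$ onto $(V_n)_{++}$. We do not know whether $\gamma$ can be replaced by $1$.

We first treat the space $\mathrm{Tri}_m$ of tridiagonal matrices, and then deduce the other cases.

### 4.1 Tridiagonal matrices

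Write $Z[u]=u^TZu$, and let $\|\dot Z\|_Z=\|Z^{-1/2}\dot ZZ^{-1/2}\|_F$ be the Riemannian speed of a curve. If nonzero vectors $u_1,\dots,u_r$ are pairwise $Z$-orthogonal, then
$$\sum_i\big(\dot Z[u_i]/Z[u_i]\big)^2\le\|\dot Z\|_Z^2.\tag{10}$$
Indeed, the quotients are diagonal entries of $Z^{-1/2}\dot ZZ^{-1/2}$ in an orthonormal basis.

We construct two matrices that differ at $L$ scales. The Riemannian geodesic changes all scales at once, at a cost of order $\sqrt L$. A tridiagonal curve must essentially change them in succession, at a cost of order $L$.

**Proposition 8.** *Let $L,N\ge1$ be integers and $m=2N(2^{L+1}-1)$. Then*
$$\Delta(\mathrm{Tri}_m)\ge\frac{2(\sqrt2-1)L}{\sqrt{2(L+1)}\,\big(1+12\sqrt{(L+1)/N}\big)}.$$

**Proof.** We let $R\to\infty$. Constants in $O(\cdot)$ may depend on $L$ and $N$, but not on $R$.

*Step 1: the endpoints.* Partition $\{1,\dots,m\}$ into intervals $B_v$ of $2N$ indices, labelled by the binary words $v$ of length $0\le|v|\le L$. Let $U_v$ be the union of the blocks whose labels begin with $v$. Arrange the blocks so that, for $|v|<L$, the set $U_v$ is an interval consisting of $U_{v0},B_v,U_{v1}$ in this order.

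Set $\beta_\ell=-R\,2^{-\ell/2}$, which increases with $\ell$, and put $p_i=e^{\beta_{|v|}}$ for $i\in B_v$. Define tridiagonal SPD matrices by
$$X[u]=e^{\beta_0}u_1^2+\sum_{i<m}\min\{p_i,p_{i+1}\}(u_{i+1}-u_i)^2,\qquad Y=SXS,$$
where $S=\operatorname{diag}((-1)^i)$. Their common diagonal $D=(X+Y)/2$ satisfies $p_i\le D_{ii}\le2p_i$.

*Step 2: their Riemannian distance.* Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $XD^{-1}$. Every weight in $X[u]$ is at least $e^{-R}$, so $u_i^2\le me^RX[u]$ by Cauchy–Schwarz. Thus $-\log\mu_1\le R+O(1)$.

Fix $0\le\ell\le L$, choose one index in each of the $2^\ell$ intervals $U_v$ with $|v|=\ell$, and suppose that $u$ vanishes at these indices. Each index $i$ lies in one of these intervals or in a block adjacent to one. It is therefore joined to a chosen index by edges of weight at least $\min\{p_i,e^{\beta_\ell}\}$. This gives
$$p_iu_i^2\le m\,e^{\beta_L-\beta_\ell}X[u].$$
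By Courant–Fischer, $-\log\mu_i\le\beta_L-\beta_\ell+O(1)$ for $i>2^\ell$. This bound is at most $R2^{-\ell/2}+O(1)$, and it is $O(1)$ for $\ell=L$. Hence
$$\sum_{\mu_i<1}\log^2\mu_i\le R^2+\sum_{\ell<L}2^\ell R^22^{-\ell}+O(R)=(L+1)R^2+O(R).$$
The eigenvalues of $YX^{-1}$ are $(2-\mu_i)/\mu_i$. Congruence by $S$ shows that the list $(\mu_i)$ is invariant under $\mu\mapsto2-\mu$. Therefore
$$d_R(X,Y)^2=2\sum_{\mu_i<1}\log^2\frac{2-\mu_i}{\mu_i}\le2(L+1)R^2+O(R).\tag{11}$$

*Step 3: a constraint on all tridiagonal matrices.* Fix $j\in\{1,\dots,N\}$, and let $s_v$ be the $2j$th index of $B_v$. Put $J_\varnothing=\{1,\dots,m\}$. For $|v|<L$, let $J_{v0}$ and $J_{v1}$ be the parts of $J_v$ strictly to the left and right of $s_v$. Inductively, $U_v\subset J_v$. Let $\partial J_v$ be the set of at most two indices in $\{1,\dots,m\}\setminus J_v$ adjacent to $J_v$. Each of them is $s_w$ for a proper prefix $w$ of $v$.

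For $Z\in(\mathrm{Tri}_m)_{++}$ and $1\le|v|\le L$, define
$$q_v^+=\log Z[\mathbf 1_{J_v}],\qquad q_v^-=\log Z[S\mathbf 1_{J_v}],$$
$$a_v=\log9+\max\Big\{\beta_{|v|-1},\ \max_{s\in\partial J_v}\log Z_{ss}\Big\},\qquad b_v=\min\{\beta_{|v|},\ \log Z_{s_vs_v}\}.$$
Call the pair $(v,\epsilon)$, with $\epsilon\in\{+,-\}$, *active* if $a_v<q_v^\epsilon<b_v$.

We claim that if $(v,\epsilon)$ is active, then no other pair $(w,\eta)$ is active for which $w$ equals $v$ or is a prefix of $v$. Since $Z$ is tridiagonal,
$$e^{q_v^+}+e^{q_v^-}=2\sum_{i\in J_v}Z_{ii}\ge2e^{b_v}.$$
Thus $q_v^{-\epsilon}>b_v$. This excludes $w=v$, and it shows that both $q_v^+$ and $q_v^-$ exceed $a_v$.

Now let $w$ be a nonempty proper prefix of $v$. No index of $J_w\setminus(J_v\cup\partial J_v)$ is adjacent to $J_v$, so the indicators of these two sets are $Z$-orthogonal. Hence
$$Z[\mathbf 1_{J_v}]^{1/2}\le Z[\mathbf 1_{J_w\setminus\partial J_v}]^{1/2}\le Z[\mathbf 1_{J_w}]^{1/2}+\sum_{s\in\partial J_v}Z_{ss}^{1/2}.$$
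The same holds for $SZS$, so for either sign $\eta$,
$$q_v^\eta\le\log9+\max\Big\{q_w^\eta,\ \max_{s\in\partial J_v}\log Z_{ss}\Big\}.$$
If $(w,\eta)$ were active, then $q_w^\eta<\beta_{|w|}\le\beta_{|v|-1}$. This would give $q_v^\eta\le a_v$, a contradiction. The claim follows.

The words of the active pairs are therefore distinct and form a prefix-free set. By Kraft's inequality,
$$\sum_{(v,\epsilon)\text{ active}}2^{-|v|}\le1.\tag{12}$$
Any two of their intervals are separated by the index $s_w$ of the longest common prefix $w$. So the corresponding vectors $\mathbf 1_{J_v}$ or $S\mathbf 1_{J_v}$ are pairwise $Z$-orthogonal.

*Step 4: a function that measures progress.* Define
$$F_j(Z)=\sum_{1\le|v|\le L}2^{-|v|/2}\Big(\big[\min\{q_v^+,b_v\}-a_v\big]_+-\big[\min\{q_v^-,b_v\}-a_v\big]_+\Big),$$
and let $F=\frac1N\sum_{j=1}^NF_j$. Note that $F(SZS)=-F(Z)$.

At $Z=Y$ we have $b_v=\beta_{|v|}$ and $a_v\le\beta_{|v|-1}+\log18$. The entries of $Y$ are nonnegative, so $q_v^+\ge b_v$. Also
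$$e^{q_v^-}=X[\mathbf 1_{J_v}]\le2e^{\beta_{|v|-1}},$$
because only the ends of $J_v$ contribute. Thus $q_v^-<a_v$. It follows that
$$F(Y)-F(X)\ge2\sum_{\ell=1}^L2^{\ell/2}(\beta_\ell-\beta_{\ell-1}-\log18)=2(\sqrt2-1)LR-O(1).\tag{13}$$

*Step 5: its rate of change.* Let $Z(t)$ be a Lipschitz curve in $(\mathrm{Tri}_m)_{++}$. For almost every $t$, all the finitely many functions appearing above are differentiable, and any two that agree at $t$ have equal derivatives there.

At such a time, the derivative of $[\min\{q_v^\epsilon,b_v\}-a_v]_+$ is $\dot q_v^\epsilon-\dot a_v$ if $(v,\epsilon)$ is active. Otherwise it is $0$ or $\dot b_v-\dot a_v$. Each of $\dot a_v,\dot b_v$ is either $0$ or $\dot Z_{ss}/Z_{ss}$, with $s\in\partial J_v$ or $s=s_v$ respectively. Consequently,
$$\dot F_j=\sum_{(v,\epsilon)\text{ active}}\epsilon\,2^{-|v|/2}\dot q_v^\epsilon+\sum_w\theta_{j,w}\frac{\dot Z_{s_ws_w}}{Z_{s_ws_w}}\tag{14}$$
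for some coefficients $\theta_{j,w}$. By (10), (12) and Cauchy–Schwarz, the first sum is at most $\|\dot Z\|_Z$ in absolute value.

The index $s_w$ borders two intervals $J_v$ at each level $|v|>|w|$, and no others. Counting both signs,
$$|\theta_{j,w}|\le2\Big(2^{-|w|/2}+2\sum_{\ell>|w|}2^{-\ell/2}\Big)\le12\cdot2^{-|w|/2}.$$
So $\sum_w\theta_{j,w}^2\le144(L+1)$. As $j$ and $w$ vary, the indices $s_w$ are distinct and even, and their coordinate vectors are therefore pairwise $Z$-orthogonal. Average (14) over $j$ and apply (10) to all these vectors at once. This gives
$$|\dot F|\le\Big(1+12\sqrt{(L+1)/N}\Big)\|\dot Z\|_Z.$$
Integrating along any curve from $X$ to $Y$, comparing with (11) and (13), and letting $R\to\infty$ proves the proposition. ∎

### 4.2 Passing to other structures

The quantity $\Delta(V)$ is unchanged by congruence. We need two further facts.

**Lemma 9.** *(i) Taking a fixed principal submatrix does not increase Riemannian speed.*

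*(ii) If structures $V_k$ converge in the Grassmannian to a structure $V$, then $\Delta(V)\le\liminf_k\Delta(V_k)$.*

**Proof.** For (i), choose a basis of the coordinate subspace that is $Z$-orthogonal and diagonalizes the restriction of $\dot Z$, and apply (10).

For (ii), approximate $X,Y\in V_{++}$ by $X_k,Y_k\in(V_k)_{++}$. Join these by constant-speed curves in $(V_k)_{++}$ of length at most $\Delta(V_k)d_R(X_k,Y_k)+1/k$. Closed Riemannian balls are compact. By Arzelà–Ascoli, a subsequence realizing the lower limit converges uniformly to a Lipschitz curve in $V_{++}$ from $X$ to $Y$. Lower semicontinuity of length gives the claim. ∎

**Proof of Theorem 7.** The upper bound is Theorem 6.

*Band matrices.* Let $m\le\lceil n/k\rceil$. On the indices $1,1+k,\dots,1+(m-1)k$, a band matrix has a tridiagonal principal submatrix. Conversely, extending such a submatrix by the identity preserves $d_R$. By Lemma 9(i), $\Delta(V_n)\ge\Delta(\mathrm{Tri}_m)$.

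In particular, $\Delta(\mathrm{Tri}_m)$ is nondecreasing in $m$. Apply Proposition 8 with $N=L^2$ and the largest $L$ for which $2L^2(2^{L+1}-1)\le m$. Then $L\sim\log_2m$, and
$$\Delta(\mathrm{Tri}_m)\ge(\gamma-o(1))\sqrt{\tfrac12\log m}.\tag{15}$$
With Proposition 2, this settles the banded case.

*Hankel matrices.* We use the matrix form of the standard degeneration of a rational normal curve to a chain of lines. The Hankel space has the basis $A_r=\sum_{i+j=r}e_ie_j^T$, $2\le r\le2n$. Let $E_\varepsilon=\operatorname{diag}(\varepsilon^{i^2})$.

On each antidiagonal, $i^2+j^2$ is smallest at the centre. After normalization, $E_\varepsilon A_rE_\varepsilon$ therefore tends, as $\varepsilon\to0$, to $e_ie_i^T$ if $r=2i$, and to $e_ie_{i+1}^T+e_{i+1}e_i^T$ if $r=2i+1$. These limits form a basis of $\mathrm{Tri}_n$. Lemma 9(ii) gives $\Delta(V_n)\ge\Delta(\mathrm{Tri}_n)$.

*Toeplitz matrices.* A matrix $T=(\tau_{|i-j|})$ corresponds to a linear functional $\Lambda$ on polynomials of degree less than $n$ in $x=\cos\vartheta$, through $\Lambda(\cos r\vartheta)=\tau_r$. For $u\in\mathbb R^n$,
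$$T[u]=\Lambda(|\hat u|^2),\qquad\hat u=\sum_ju_je^{\mathrm i(j-(n+1)/2)\vartheta}.$$
Separating real and imaginary parts identifies $u$ linearly with a pair of real polynomials $(f,g)$:

- If $n=2m$, then $\hat u=\sqrt2\cos(\vartheta/2)f(x)+\mathrm i\sqrt2\sin(\vartheta/2)g(x)$ with $\deg f,\deg g<m$. Hence $|\hat u|^2=(1+x)f^2+(1-x)g^2$.
- If $n=2m+1$, then $\hat u=f(x)+\mathrm i\sin\vartheta\,g(x)$ with $\deg f\le m$ and $\deg g<m$. Hence $|\hat u|^2=f^2+(1-x^2)g^2$.

Use the bases $(x/\varepsilon)^i$ and the free parameters $\eta_r=\Lambda((x/\varepsilon)^r)$, $0\le r<n$. In the two cases, $V_n$ is congruent to the space of matrices
$$(\eta_{i+j}+\varepsilon\eta_{i+j+1})_{0\le i,j<m}\oplus(\eta_{i+j}-\varepsilon\eta_{i+j+1})_{0\le i,j<m},$$
$$(\eta_{i+j})_{0\le i,j\le m}\oplus(\eta_{i+j}-\varepsilon^2\eta_{i+j+2})_{0\le i,j<m},$$
respectively. Let $\varepsilon\to0$, using $a=\varepsilon\eta_{2m-1}$ as the last parameter in the even case. The limiting spaces consist of the matrices
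$$(H+ae_me_m^T)\oplus(H-ae_me_m^T),\qquad\text{respectively}\qquad H\oplus H',$$
where $H$ is Hankel and $H'$ is its leading $m\times m$ submatrix. Applying the Hankel degeneration to both blocks gives a further limit $W$, with the same description but with $H$ tridiagonal. By Lemma 9(ii), used twice, $\Delta(V_n)\ge\Delta(W)$.

The map $Z\mapsto Z\oplus Z$, respectively $Z\mapsto(Z\oplus1)\oplus Z$, sends $(\mathrm{Tri}_m)_{++}$ into $W_{++}$ and multiplies $d_R$ by $\sqrt2$. Consider a curve in $W_{++}$ between the images of $Z_0$ and $Z_1$. The leading $m\times m$ submatrices of its two blocks are tridiagonal curves from $Z_0$ to $Z_1$. If their lengths are $L_1$ and $L_2$, then by Lemma 9(i) the original curve has length at least
$$(L_1+L_2)/\sqrt2\ge\sqrt2\,d_{\mathrm{Tri}_m}(Z_0,Z_1).$$
Thus $\Delta(W)\ge\Delta(\mathrm{Tri}_m)$, and (15) completes the proof. ∎

## 5. Barycentres

The Riemannian mean minimizes a sum of squared distances, whereas the structure-preserving mean of Mostajeran et al. (2024a) is defined by an iteration. One might hope that a suitable metric would have a structure-preserving least-squares mean. This fails even if we are free to choose among several minimizers.

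We use the Blaschke–Kakutani theorem in the following form (James, 1947; Amir, 1986). Let $E$ be a real normed space of finite dimension at least three. Suppose that every hyperplane $W$ through the origin admits a vector $U\ne0$ with
$$\|A+tU\|\ge\|A\|\qquad\text{for all }A\in W,\ t\in\mathbb R.\tag{16}$$
Then the norm comes from an inner product.

**Theorem 10.** *Let $n\ge3$, and let $d$ be an affine-invariant geodesic metric on $\mathbb S^n_{++}$. There is a finite collection $Y_1,\dots,Y_k\in\mathbb S^n_{++}$ whose span contains no minimizer of $\sum_jd(X,Y_j)^2$ over $\mathbb S^n_{++}$.*

**Proof.** Suppose otherwise, and write $d=d_\Phi$. For two data points the minimizers are the midpoints, so Theorem 3 provides the decompositions (5).

Let $\lambda(A)$ be the ordered spectrum of $A\in\mathbb S^n$. By Ky Fan's inequality $\lambda(A+B)\prec\lambda(A)+\lambda(B)$, the formula $\|A\|=\Phi(\lambda(A))$ defines a norm on $\mathbb S^n$. Uniformly for bounded $A$ and $B$,
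$$d(I+\varepsilon A,I+\varepsilon B)=\varepsilon\|B-A\|+O(\varepsilon^2)\qquad(\varepsilon\downarrow0).\tag{17}$$

The convex function $\|\cdot\|^2$ is differentiable almost everywhere in $\mathbb S^n$. By Fubini's theorem, its points of differentiability are dense in almost every hyperplane $W$ containing $\mathbb RI$. Fix such a $W$, and let $G$ be the set of differentials at these points. By homogeneity and evenness, $G$ is closed under multiplication by real numbers. Every $g\in\operatorname{span}G$ is therefore a sum of differentials at some points $A_1,\dots,A_k\in W$.

Suppose that $g$ vanishes on $W$. The convex function $\Psi(A)=\sum_j\|A_j-A\|^2$ has differential $-g$ at $0$, so $0$ minimizes it on $W$. By hypothesis, the data $I+\varepsilon A_j$ have a barycentre $I+\varepsilon C_\varepsilon$ in $W$. Comparing its cost with that of $I$ shows that $C_\varepsilon$ stays bounded. By (17), any limit point of $C_\varepsilon$ is a global minimizer of $\Psi$, and it lies in $W$. Hence $0$ is also a global minimizer, and $g=0$.

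Restriction to $W$ is thus injective on $\operatorname{span}G$. So $\dim\operatorname{span}G\le\dim W$, and some unit vector $U$ is annihilated by all of $G$. Convexity and density give (16). By compactness of the unit sphere, such a $U$ exists for every hyperplane containing $\mathbb RI$. Since (16) forces $U\notin W$, the property passes to the quotient $\mathbb S^n/\mathbb RI$. The quotient norm is therefore Euclidean.

On diagonal matrices this norm is $\Phi_0(u)=\min_t\Phi(u+t\mathbf 1)$. Apply (5) to a minimizing translate of $\omega_1+\omega_2$. We obtain
$$\Phi_0(\omega_1+\omega_2)=\sum_r\Phi(u_r)\ge\sum_r\alpha_r\Phi_0(\omega_{k_r})=\Phi_0(\omega_1)+\Phi_0(\omega_2).$$
For $n\ge3$, the vectors $\omega_1$ and $\omega_2$ are linearly independent modulo $\mathbf 1$. This contradicts the strict convexity of a Euclidean norm. ∎

## References

Amir, D. (1986). *Characterizations of Inner Product Spaces*. Birkhäuser.

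Berestovskii, V.N. (1988). Homogeneous manifolds with intrinsic metric. I. *Siberian Math. J.*, 29.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bhatia, R. (2003). On the exponential metric increasing property. *Linear Algebra Appl.*, 375, 211–220.

Bini, D.A., Iannazzo, B., Jeuris, B., and Vandebril, R. (2014). Geometric means of structured matrices. *BIT*, 54, 55–83.

James, R.C. (1947). Inner products in normed linear spaces. *Bull. Amer. Math. Soc.*, 53, 559–564.

Kapovich, M. and Leeb, B. (2018). Finsler bordifications of symmetric and certain locally symmetric spaces. *Geom. Topol.*, 22, 2533–2646.

Koufany, K. (2026). Sparsity-preserving means on a homogeneous convex cone. arXiv:2609.07555.

Mostajeran, C., Da Costa, N., Van Goffrier, G., and Sepulchre, R. (2024a). Differential geometry with extreme eigenvalues in the positive semidefinite cone. *SIAM J. Matrix Anal. Appl.*, 45. arXiv:2304.07347.

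Mostajeran, C., Da Costa, N., Van Goffrier, G., and Sepulchre, R. (2024b). Geometric statistics with subspace structure preservation for SPD matrices. arXiv:2407.03382.

Nesterov, Y. and Nemirovski, A. (2008). Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.*, 8, 533–560.

Nielsen, F. (2024). Approximation and bounding techniques for the Fisher-Rao distances between parametric statistical models. arXiv:2403.10089.

Nussbaum, R.D. (1994). Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations. *Differential Integral Equations*, 7, 1649–1707.

Nussbaum, R.D. and Walsh, C. (2004). A metric inequality for the Thompson and Hilbert geometries. *J. Inequal. Pure Appl. Math.*, 5(3).
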